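# Reciprocal Neighbors in Simultaneous Neighborhood Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neighborhood selection estimates a graphical model by one penalized regression per variable, so every edge is decided twice. We ask how often the two decisions agree, and whether the reweighting used to estimate several graphs simultaneously brings them closer. We consider Gaussian data whose dimension $p$ is polynomially larger than the sample size $n$. If the variables are independent and each regression selects about $\kappa n$ neighbors, a selection is reciprocated with limiting probability $2\Phi(-\sqrt\kappa)$. At the end of the lasso path this equals $0.3173\ldots$. We extend the formula to graphs with small connected components, which gives the asymptotic false positive rates of the conservative and liberal edge estimators. We then show that simultaneous neighborhood selection inherits the asymmetry of its initial estimate, even when its output is very sparse. Within an explicit range of penalties, no fixed number of reweighting steps removes the asymmetry, and iterating indefinitely removes it exactly when the penalty reaches a sharp threshold.

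## 1. Introduction

Gaussian graphical models describe the conditional dependence among $p$ variables by an undirected graph. When $p$ is large, a common way to estimate the graph is the neighborhood selection method of Meinshausen and Bühlmann (2006), which regresses each variable on all the others by the lasso. Its output is directed: the regression of $X_j$ may select $X_i$ while that of $X_i$ omits $X_j$. The conservative estimator keeps an edge when both regressions select it, and the liberal estimator keeps it when at least one does.

Moysidis and Li (2022) adapted the method to several subpopulations, using the hierarchical penalty of Guo et al. (2011) and the local linear approximation (LLA) of Zou and Li (2008). They call the procedure Simultaneous Neighborhood Selection (SNS). In their application they begin with deliberately large lasso neighborhoods and prune them by reweighting. The weights are shared by the subpopulations, but not by the two endpoints of an edge. This raises the question of how much the two directions disagree initially, and how much of the disagreement survives the pruning.

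Consistency theory does not address this question. Meinshausen and Bühlmann (2006), Wainwright (2009) and Moysidis and Li (2022) study the event that a support is exactly right, and if all supports are right the two estimators coincide. The choice between them is therefore often considered unimportant (Chen et al., 2015). Bellec (2018) bounded the prediction error of a single lasso from below when its penalty is small. For $p$ proportional to $n$, Bayati and Montanari (2012), Su et al. (2017) and Miolane and Montanari (2021) described a single lasso exactly. The closest work we know is that of Celentano and Montanari (2021), who characterized two regressions on a common design jointly, also for proportional $p$ and $n$.

Our problem differs in two ways. Each response is a predictor in the other regression, and the selection events have polynomially small probability, so a joint central limit theorem would not suffice. We obtain three results, which to our knowledge are the first exact comparisons of the two estimators when they differ. First, for independent variables we find the limiting probability of reciprocation, down to arbitrarily small penalties. Second, for graphs with small components we find the number of false edges under each rule. Third, we find the probability of reciprocation after any number of SNS steps, and show that a small change in the weights makes it tend to one.

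The proofs use the leave-one-out method, applied to the lasso by Javanmard and Montanari (2018), and the concentration of Stein's formula, whose variance was computed by Bellec and Zhang (2021). They also use Gaussian interpolation with Stein kernels (Nourdin and Peccati, 2012; see Fang and Koike, 2023, for moderate deviations) and the bivariate tail limit of Hüsler and Reiss (1989).

Section 2 defines the estimators and Section 3 states the results. Section 4 evaluates the formulas at the dimensions of a genomic dataset. The proofs are in the Appendix.

## 2. Methodology

### 2.1 Individual neighborhood selection

Let $X\in\mathbb R^{n\times p}$ have independent $\mathcal N_p(0,\Sigma)$ rows, and denote its columns by $x_1,\dots,x_p$. The true graph joins $i$ and $j$ when $(\Sigma^{-1})_{ij}\ne0$. For $\lambda_0>0$, let

$$\tilde\theta_j=\operatorname*{argmin}_{\theta\in\mathbb R^p,\ \theta_j=0}\ \frac1{2n}\|x_j-X\theta\|^2+\lambda_0\|\theta\|_1,\tag{2.1}$$

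with entries $\tilde\theta_{ij}$. The conservative edge set $\tilde{\mathcal E}_\wedge$ consists of the pairs $i<j$ for which both $\tilde\theta_{ij}$ and $\tilde\theta_{ji}$ are nonzero. The liberal edge set $\tilde{\mathcal E}_\vee$ consists of those for which at least one is nonzero.

### 2.2 Simultaneous neighborhood selection

Now let $X^{(1)},\dots,X^{(K)}$ be independent samples of size $n$ with covariance matrices $\Sigma^{(1)},\dots,\Sigma^{(K)}$, where $K$ is fixed. Let $\hat\theta^{(k)}_{(0),j}$ be the estimator (2.1) in subpopulation $k$. Step $t\ge1$ of SNS computes

$$\hat\theta^{(k)}_{(t),j}\in\operatorname*{argmin}_{\theta_j=0}\ \frac1{2n}\|x^{(k)}_j-X^{(k)}\theta\|^2+\lambda\sum_{l\ne j}\tau_{(t-1),lj}|\theta_l|,\qquad \tau_{(t),lj}=\frac12\Big(\sum_{k=1}^K|\hat\theta^{(k)}_{(t),lj}|\Big)^{-1/2}.$$

An infinite weight forces a zero coefficient. We write $\mathcal S^{(k)}_{T,ij}$ for the event $\hat\theta^{(k)}_{(T),ij}\ne0$. For $T=\infty$, this denotes the event that $\hat\theta^{(k)}_{(t),ij}\neq0$ for all sufficiently large $t$.

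## 3. Asymptotics

Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, and

$$L=\{2\log(p/n)\}^{1/2}.$$

**Assumption 1.** As $n\to\infty$, $\log p/\log n\to\gamma\in(1,\infty)$.

**Assumption 2.** The matrix $\Sigma$ has unit diagonal and smallest eigenvalue at least a constant $\xi>0$. Each connected component of its graph has at most $m=n^{o(1)}$ vertices.

**Assumption 3.** The initial penalty satisfies $\sqrt n\lambda_0/L\to\ell\in[0,\infty)$.

We put $\kappa=(1-\ell)_+$. The neighborhood of an isolated vertex will turn out to have about $\kappa n$ elements.

### 3.1 Individual neighborhood selection

**Theorem 1.** *Suppose that Assumptions 1 and 3 hold and $\Sigma=I$. Then $P(\tilde\theta_{ij}\ne0)=(n/p)^{\max(1,\ell^2)+o(1)}$ for $i\neq j$, and*

$$P(\tilde\theta_{ji}\ne0\mid\tilde\theta_{ij}\ne0)\to2\Phi(-\sqrt\kappa).$$

*Moreover, in probability,*

$$\frac{|\tilde{\mathcal E}_\wedge|}{np}\to\kappa\,\Phi(-\sqrt\kappa),\qquad\frac{|\tilde{\mathcal E}_\vee|}{np}\to\kappa\,\Phi(\sqrt\kappa).$$

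The limits do not depend on $\gamma$. The two directions agree asymptotically if and only if the neighborhoods have size $o(n)$. When $\ell=0$, the liberal graph has $\Phi(1)/\Phi(-1)\approx5.30$ times as many edges as the conservative graph.

The proof shows that the two decisions compare the same sample covariance with a threshold near $L$, after asymptotically independent perturbations of variance $2\kappa/L^2$. These perturbations vanish. However, a normal variable that exceeds $L$ does so only by an amount of order $1/L$, so they still change a constant fraction of the selections.

For general $\Sigma$, let $\sigma_j^2=1/(\Sigma^{-1})_{jj}$ be the error variance of the $j$-th regression, and define

$$\mu_{ij}=\Big\{\kappa+\frac{L^2}4(2-\sigma_i^2-\sigma_j^2)\Big\}^{1/2}.$$

**Theorem 2.** *Suppose that Assumptions 1, 2 and 3 hold with $\ell>0$. Then*

$$|\tilde{\mathcal E}_\wedge|=\frac{2\kappa n}p\sum_{i<j}\Phi(-\mu_{ij})+o_P(np),\qquad|\tilde{\mathcal E}_\wedge|+|\tilde{\mathcal E}_\vee|=n\sum_{j=1}^p\Big(1-\frac\ell{\sigma_j}\Big)_++o_P(np).$$

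There are only $o(np)$ true edges, so these are also the numbers of false edges. No lower bound on the edge strengths is required. To leading order, the conservative rule removes all false edges at vertices with $1-\sigma_j^2\gg1/\log n$.

### 3.2 Simultaneous neighborhood selection

The answer for SNS is expressed through a scalar recursion. For positive $u,y,\beta$, let

$$y_0=y,\qquad y_{t+1}=\{\beta/(u-y_t)_+\}^{1/2}\in(0,\infty].\tag{3.1}$$

The map is nondecreasing, so every orbit is monotone. For finite $T$, let $R_T(y,\beta)$ be the unique $u$ for which $y_T=u$. Then $y_T<u$ exactly when $u>R_T(y,\beta)$. Wherever $y_T$ is finite, it has a negative derivative in $u$ and a positive derivative in $y$. Hence $R_T$ is smooth and $\partial_yR_T>0$. Define also the continuously differentiable function

$$R_\infty(y,\beta)=\min_{z\ge y}\,(z+\beta/z^2).$$

If $u\ge R_\infty$, the orbit stays at or below the minimizer, so $y_t<u$ for all $t$. If $u<R_\infty$, the orbit increases and has no finite limit, so it reaches $\infty$ in finitely many steps.

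Put $r_T=R_T(1,\beta)$ and $w_T=r_T\,\partial_yR_T(1,\beta)$. Direct calculation gives

$$r_1^2(r_1-1)=\beta,\qquad w_1=\frac{r_1^2}{3r_1-2},\qquad w_\infty=(1+\beta)(1-2\beta)_+.$$

**Assumption 4.** The penalty satisfies $\beta_n=n^{3/2}\lambda^2/(4L^3)\to\beta>0$, where $r_1<2$, $r_T<1+\sqrt2$ and $\gamma-(\gamma-1)r_1^2<1/2$.

The last inequality says that the first step leaves polynomially fewer than $\sqrt n$ false neighbors. If $\gamma\ge2$, the assumption holds for every $T\le\infty$ whenever $0.34\le\beta\le2$.

**Theorem 3.** *Fix $T\in\{1,2,\dots,\infty\}$. Suppose that Assumptions 1, 3 and 4 hold with $0<\ell<1$, and that each $\Sigma^{(k)}$ satisfies Assumption 2 with bounded $m$. Let $i\ne j$ be isolated in all $K$ graphs. Then, for each $k$, $P(\mathcal S^{(k)}_{T,ij})=(n/p)^{r_T^2+o(1)}$ and*

$$P\big(\mathcal S^{(k)}_{T,ji}\mid\mathcal S^{(k)}_{T,ij}\big)\to2\Phi(-w_T\sqrt\kappa).$$

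*If the initial weights are replaced by $\max(\tau_{(0),lj},\tau_{(0),jl})$, the exponent $r_T^2$ is unchanged and the conditional probability tends to one.*

By Theorem 1, the individual lasso with the same false positive exponent has $\ell=r_T>1$ and is asymptotically symmetric. One-step SNS has $8/9\le w_1\le1$, so it is almost as asymmetric as its much denser initial estimate. Some asymmetry remains after every fixed number of steps. For $T=\infty$ it disappears if and only if $\beta\ge1/2$, which corresponds to the critical penalty

$$\lambda_*=\sqrt2\,\{2\log(p/n)/n\}^{3/4}.$$

## 4. Application

The lung cancer data analyzed by Moysidis and Li (2022) have $p=14062$, and the larger subpopulation has $n=97$. Their initial penalty $\lambda_0=0.05$ corresponds to $\kappa\approx0.84$. At this value, and for $\lambda$ in the range of Assumption 4, the limiting probability of reciprocation after one step lies between $0.35$ and $0.42$. Among isolated vertices, the liberal rule then has between $3.8$ and $4.6$ times as many false edges as the conservative rule in expectation. The critical penalty is $\lambda_*\approx0.26$.

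These numbers only illustrate the formulas. Convergence requires $L\to\infty$ and may be slow, and the final penalty used in that analysis lies outside Assumption 4. Our theorems also do not cover giant components or standardization by sample moments.

## 5. Appendix

Positive constants $c,C$ may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. We write $Y\prec z$ if $\|Y\|\le n^\epsilon z$ w.o.p. for every $\epsilon>0$. The *level* of a lasso is $\sqrt n$ times its penalty. Estimates are uniform over vertices and over levels $s\in[L/C_0,C_0L]$, where $C_0\ge2$ is any fixed number.

We use three known results.

1. For designs in general position, the lasso solution is unique and has at most $n$ nonzero entries (Tibshirani, 2013). The divergence of its residual, as a function of the response, is almost everywhere $n$ minus the number of nonzero entries (Tibshirani and Taylor, 2012).
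2. If $G$ is standard normal and $h$ is Lipschitz, then $E|h(G)-Eh(G)|^d\le C_dE\|\nabla h(G)\|^d$ for $d\ge1$ (Pisier, 1986).
3. With probability $1-Ce^{-cn}$, for all $\theta$ (Raskutti et al., 2010, Theorem 1),

$$\|X\theta\|/\sqrt n\ge\tfrac14\sqrt\xi\,\|\theta\|-9\sqrt{\log p/n}\,\|\theta\|_1.\tag{5.1}$$

**Lemma 1.** *Let $g\sim\mathcal N(0,I_N)$ with $n\le N\le2n$, and let $f,h$ be 1-Lipschitz maps that vanish at zero. With probability $1-Ce^{-cn^{0.2}}$, the product $f(g)^\intercal h(g)$ is within $n^{0.6}$ of its mean. If $f$ takes values in $\mathbb R^N$, then with the same probability $g^\intercal f(g)$, $\operatorname{div}f(g)$ and their common mean differ by $O(n^{0.6})$.*

*Proof.* On the ball of radius $2\sqrt N$, the function $f^\intercal h$ is $4\sqrt N$-Lipschitz. Composing it with the projection onto this ball and using Gaussian concentration gives the first claim.

For $|x|\le1/2$, the map $z\mapsto z+xf(z)$ is a bi-Lipschitz bijection, and $\log\det(I+x\nabla f)\ge x\operatorname{div}f-Nx^2$. Changing variables in the Gaussian integral gives

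$$E\exp\{x(\operatorname{div}f(g)-g^\intercal f(g))-x^2\|f(g)\|^2/2\}\le e^{Nx^2}.$$

Apply Markov's inequality on $\{\|g\|\le2\sqrt N\}$ with $x=\pm n^{-0.4}/12$. This bounds $|\operatorname{div}f(g)-g^\intercal f(g)|$ by $n^{0.6}$ with the stated probability. The means agree by Stein's formula. ∎

Let $D$ be a union of a bounded number of components, possibly empty, and let $Z$ consist of the columns outside $D$. Put $\mathcal P=\{z:\|Z^\intercal z\|_\infty\le1\}$. By lasso duality,

$$\phi_s(y):=\min_\theta\big\{\tfrac12\|y-Z\theta\|^2+s\sqrt n\|\theta\|_1\big\}=\max_{z\in s\sqrt n\mathcal P}\big\{y^\intercal z-\tfrac12\|z\|^2\big\}.$$

Thus $\phi_s$ is convex, and the residual $f_s=\nabla\phi_s$ is the projection onto $s\sqrt n\mathcal P$. It is odd and 1-Lipschitz. The scaling identity $f_s(\sigma y)=\sigma f_{s/\sigma}(y)$ gives

$$\|f_s(y)-f_{s'}(y)\|\le2\|y\|\,|s-s'|/s.\tag{5.2}$$

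For $s'<s$, let $z=f_s(y)/(s\sqrt n)$ and $z'=f_{s'}(y)/(s'\sqrt n)$. Adding the variational inequalities of the two projections gives $s'\|z'-z\|^2\le(s-s')z^\intercal(z'-z)$. Therefore

$$z^\intercal(z'-z)\ge0,\qquad\|z'-z\|^2\le\|z'\|^2-\|z\|^2.\tag{5.3}$$

With $E_g$ denoting expectation over an independent $g\sim\mathcal N(0,I_n)$, define

$$M_Z(s)=E_g\nabla f_s(g)=E_g[f_s(g)g^\intercal],\qquad a_Z(s)=\frac{\operatorname{tr}M_Z(s)}n,\qquad v_Z(s)=\frac{E_g\|f_s(g)\|^2}n.$$

Then $a_Z^2\le v_Z\le a_Z\le1$. The function $J_Z(s)=E_g\phi_s(g)/n$ satisfies

$$J_Z=a_Z-v_Z/2,\qquad sJ_Z'=a_Z-v_Z,\tag{5.4}$$

where the second identity follows from $(g-f_s(g))^\intercal f_s(g)=s\sqrt n\|\hat\theta\|_1$. W.o.p. all columns have norm at most $2\sqrt n$. In that case $cg\in s\sqrt n\mathcal P$ with $g$-probability tending to one, so $a_Z\ge J_Z\ge c$.

**Lemma 2.** *Let $Y$ consist of the columns in $D'\subseteq D$. Let $y=Y\theta^0+g$, with $g$ standard normal and independent of $(Y,Z)$, and let $\hat\theta$ be the lasso of $y$ on $(Y,Z)$ at level $s$. Put $F=Y^\intercal f_s(g)/\sqrt n$. Then w.o.p. $\hat b=\sqrt n(\hat\theta_{D'}-\theta^0)$ minimizes*

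$$\tfrac12a_Z(s)\,b^\intercal\Sigma_{D'}b-(F+e)^\intercal b+s\|\sqrt n\theta^0+b\|_1\tag{5.5}$$

*for some random $e$ with $\|e\|\le n^{-1/4}$. In particular, $\hat b\prec1$.*

*Proof.* The vector $\hat b$ minimizes $\Lambda(b)+s\|\sqrt n\theta^0+b\|_1$, where $\Lambda(b)=\phi_s(g-Yb/\sqrt n)$. Condition on $Z$ and fix $b$ with $0<\|b\|\le n^{0.1}$. Write $Yb/\sqrt n=\rho z$, where $z$ is standard normal and $\rho\le n^{-0.4+o(1)}$. Then $Y=zb^\intercal\Sigma_{D'}/(\rho\sqrt n)+Y'$, with $Y'$ independent of $(z,g)$. Setting $h(z)=\{f_s(g)-f_s(g-\rho z)\}/\rho$, we have

$$\nabla\Lambda(b)+F=\frac{z^\intercal h(z)}n\,\Sigma_{D'}b+\frac\rho{\sqrt n}Y'^\intercal h(z).$$

Apply Lemma 1 to $h$ conditionally on $g$, and then to $f_{s/\sqrt{1+\rho^2}}$. With (5.2), this gives

$$z^\intercal h(z)=(\operatorname{div}f_s)(g-\rho z)+O(n^{0.6})=na_Z(s)+O(n^{0.6}).$$

Given $(z,g)$, the coordinates of $\rho Y'^\intercal h(z)/\sqrt n$ are centered normal with standard deviation at most $\rho\|z\|/\sqrt n$. Hence, with probability $1-Ce^{-cn^{0.2}}$,

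$$\|\nabla\Lambda(b)+F-a_Z(s)\Sigma_{D'}b\|\le n^{-0.3+o(1)}.\tag{5.6}$$

The ball $\|b\|\le n^{0.1}$ has an $n^{-2}$-net of size $\exp(n^{o(1)})$, and w.o.p. the left side is $n$-Lipschitz in $b$. So w.o.p. (5.6) holds on the whole ball.

Since $F\prec1$, $s\sqrt{|D|}\prec1$ and $a_Z\ge c$, the objective is larger on the boundary of the ball than at zero. By convexity $\hat b$ lies inside, and (5.6) turns its KKT conditions into those of (5.5). Comparing (5.5) at $\hat b$ and at zero gives $\hat b\prec1$. ∎

Let $a(s)$ and $v(s)$ be the expectations of $a_Z(s)$ and $v_Z(s)$ when $D$ is empty.

**Lemma 3.** *We have $|a_Z(s)-a(s)|+|v_Z(s)-v(s)|\prec n^{-1/4}$ and $E\|M_Z(s)-a(s)I\|_F^2\le n^{1-c}$.*

*Proof.* Let $\hat\theta$ be the lasso of $g$ on $Z$. Then $\|\hat\theta\|_1\le\|g\|^2/(s\sqrt n)$ and $\|Z\hat\theta\|\le\|g\|$, so (5.1) implies $E_g\|\hat\theta\|^2\le C$. The gradient of $J_Z$ in $Z$ is $-E_g[f_s(g)\hat\theta^\intercal]/n$. Its Frobenius norm is always bounded, and is $O(n^{-1/2})$ under (5.1). Since $\|\Sigma\|\le m$, Pisier's inequality yields $J_Z-EJ_Z\prec n^{-1/2}$.

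By (5.2) and (5.4), $J_Z'$ is $C$-Lipschitz in $s$. A difference quotient with step $n^{-1/4}$ therefore gives $J_Z'-EJ_Z'\prec n^{-1/4}$. By (5.4), the same bound holds for $a_Z$ and $v_Z$. By Lemma 2, restoring the columns in $D$ changes the residual by a vector that is $\prec1$, and its norm is always at most $2\|g\|$. So the means of $a_Z,v_Z$ are within $O(n^{-0.4})$ of $a,v$. This proves the first claim.

For a component $B$ outside $D$, let $f^B$ and $M^B$ be computed without its columns, and put $\Delta_B=f_s(g)-f_s^B(g)$. Then $\|\Delta_B\|\le\|Z_B\hat\theta_B\|$, and $\Delta_B=0$ outside the event $H_B=\{\|Z_B^\intercal f_s^B(g)\|_\infty>s\sqrt n\}$.

Suppose that (5.1) holds and all columns have norm at most $2\sqrt n$. Concentration of odd Lipschitz functions gives $P_g(H_B)\le2me^{-s^2/8}\le n^{-c}$. For each coordinate $r$ and unit vector $z$, two applications of the Cauchy–Schwarz inequality give

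$$(E_g[\Delta_{B,r}\,z^\intercal g])^2\le\{3P_g(H_B)\}^{1/2}E_g\Delta_{B,r}^2.$$

Since $M_Z-M^B=E_g[\Delta_Bg^\intercal]$, it follows that

$$\sum_B\|M_Z-M^B\|_F^2\le n^{-c}\cdot4nm\,E_g\|\hat\theta\|^2\le n^{1-c}.$$

On the exceptional event the sum is at most $4np$. The Efron–Stein inequality now bounds $E\|M_Z-EM_Z\|_F^2$ by $n^{1-c}$. Finally, $EM_Z=(Ea_Z)I$ by rotation invariance. ∎

Define $\alpha(s)=s/\sqrt{v(s)}$ and $q(s)=2\bar\Phi(\alpha(s))$. Note that $\alpha\asymp\sqrt{\log n}$, so $q\ge n^{-C}$.

**Lemma 4.** *In Lemma 2, let $B\subseteq D'$ be a component with $\theta^0_B=0$. There is an event $\mathcal H_B$, determined by $F_B$, such that the following hold w.o.p. Outside $\mathcal H_B$, a variable $l\in B$ is selected if and only if $|F_l|>s$. Moreover,*

$$P(\mathcal H_B\mid Z,g)\le n^{-c}q(s),\qquad P(|F_l|>s\mid Z,g)=(1+o(1))q(s).$$

*Proof.* Given $(Z,g)$, the vector $F_B$ is centered normal with covariance $\Sigma_B\|f_s(g)\|^2/n$. By Lemmas 1 and 3, $\|f_s(g)\|^2/n-v\prec n^{-1/4}$, which gives the last formula.

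Let $\mathcal H_B$ be the event that at least one of the following occurs:

- two of the $|F_l|$ exceed $(1-\epsilon)s$;
- one of them exceeds $(1+\epsilon/2)s$;
- one of them lies within $n^{-1/5}$ of $s$.

The correlations are at most $1-\xi$ in absolute value, so the first has probability at most $Cm^2\bar\Phi\{(1-2\epsilon)\alpha\sqrt{2/(2-\xi)}\}$. For small fixed $\epsilon$, all three have probability at most $n^{-c}q$.

Problem (5.5) separates over components. Outside $\mathcal H_B$, its KKT conditions on $B$ are satisfied by soft thresholding $F_B+e_B$ at $s$ and dividing by $a_Z$. ∎

The next lemma agrees with a formal expansion of the state evolution of Bayati and Montanari (2012). We prove it directly, since our regime is not proportional.

**Lemma 5.** *Let $\pi=1-a$ and $\psi=\log(v/a^2)$. Then*

$$\pi(s)=(1+o(1))\frac{p\,q(s)}n=\Big(1-\frac sL\Big)_++o(1),\qquad\frac{\alpha(s)}L=\max\Big(1,\frac sL\Big)+o(1),\qquad\alpha^2\psi=2\pi+o(1).$$

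*Proof.* By the divergence formula, $n\pi$ is the expected number of variables selected by the lasso of $g$ on $X$. Lemma 4 thus gives the first equality.

The functions $a,v$ are Lipschitz, and $\alpha$ is nondecreasing by (5.3). Taking expectations in (5.4) gives $a'-v'/2=(a-v)/s$ almost everywhere, which rearranges to

$$\psi'=-2(1-v/a)\,\alpha'/\alpha.$$

At $s_1=C_0L$ we have $\alpha\ge2L$, so $\pi(s_1)\le n^{-c}$ and $0\le\psi(s_1)\le-\log a(s_1)=O(n^{-c})$. Hence

$$\psi(s)=2\int_s^{s_1}(1-v/a)\,d\log\alpha+O(n^{-c}).$$

Since $\int_\alpha^\infty\bar\Phi(x)\,dx/x\sim\bar\Phi(\alpha)/\alpha^2$, the first equality also gives

$$\int_s^{s_1}\pi\,d\log\alpha=(1+o(1))\,\pi(s)/\alpha(s)^2+O(n^{-c}).$$

Now $1-v/a=\pi-a(e^\psi-1)\le\pi$, so $\psi\le C\pi/L^2+O(n^{-c})$. Substituting this back shows that $1-v/a=(1+o(1))\pi+O(n^{-c})$. The two displays then give $\alpha^2\psi=2\pi+o(1)$.

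Finally, $s=\alpha(1-\pi)e^{\psi/2}$, and $\pi\le1$ forces $\alpha\ge(1-o(1))L$. If $\pi\ge1/L$, the first equality gives $\alpha\sim L$, so $\pi=1-s/L+o(1)$. If $\pi<1/L$, then $\alpha\sim s$. The remaining claims follow in both cases. ∎

Suppose now that $\ell>0$. Let $\sigma_jg_j$ be the error vector of the $j$-th population regression, so that $g_j$ is standard normal and independent of the other columns. Dividing the response by $\sigma_j$ puts (2.1) in the form of Lemma 2, at level $s_j=\sqrt n\lambda_0/\sigma_j$. For $i,j\in D$ in different components, define

$$W=(W_1,W_2,W_3)=n^{-1/2}\big(x_i^\intercal f_{s_j}(g_j),\ x_j^\intercal f_{s_i}(g_i),\ x_i^\intercal x_j\big).$$

Given $Z$, this vector is centered. Its covariance matrix $V$ has diagonal $(v_Z(s_j),v_Z(s_i),1)$, and

$$V_{12}=\sigma_i\sigma_j\operatorname{tr}\{M_Z(s_i)M_Z(s_j)\}/n,\qquad V_{13}=\sigma_ja_Z(s_j),\qquad V_{23}=\sigma_ia_Z(s_i).$$

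**Lemma 6.** *Condition on $Z$ and let $N\sim\mathcal N_3(0,V)$. For a Borel set $H$, let $H^+$ be its $n^{-0.1}$-neighborhood. For every $A$, uniformly in $Z$ and $H$,*

$$P(W\in H)\le(1+o(1))P(N\in H^+)+O(n^{-A}),$$

*and the same holds with $W$ and $N$ interchanged.*

*Proof.* Up to exchanging $i$ and $j$, each $W_r$ is $x_i^\intercal h/\sqrt n$, with $h=f_{s_j}(g_j)$ or $h=x_j$. Write $g_i=\sigma_ix_i+(1-\sigma_i^2)^{1/2}x_i'$, with $x_i'$ independent of $x_i$, and integrate by parts in $x_i$. This gives $E[W_r\varphi(W)]=\sum_{r'}E[\Gamma_{rr'}\partial_{r'}\varphi(W)]$, where the entries of row $r$ of $n\Gamma$ are

$$h^\intercal f_{s_j}(g_j),\qquad\sigma_ih^\intercal\nabla f_{s_i}(g_i)x_j,\qquad h^\intercal x_j.$$

Taking $\varphi$ linear shows that $E\Gamma=V$. Lemma 1 applies directly to the first and third entries. Given $g_i$, it shows that the second is within $n^{0.6}$ of the divergence at $g_i$ of the 1-Lipschitz map $\sigma_iE[x_jh^\intercal]f_{s_i}$. Applying Lemma 1 to this divergence, we obtain $\|\Gamma-V\|\le Cn^{-0.4}$ w.o.p. Also, $\Gamma$ has bounded second moments.

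Let $\zeta$ have independent standard logistic coordinates, and put $\varphi(x)=P(x+n^{-1/8}\zeta\in H')$ for a Borel set $H'$. The first two derivatives of the logistic density are bounded in absolute value by the density itself. Hence $|\partial_r\partial_{r'}\varphi|\le n^{1/4}\varphi$. With $N$ independent of $W$, let $W^z=\sqrt zW+\sqrt{1-z}N$. Then

$$\Big|\frac d{dz}E\varphi(W^z)\Big|=\frac12\Big|\sum_{r,r'}E\big[(\Gamma-V)_{rr'}\partial_r\partial_{r'}\varphi(W^z)\big]\Big|\le Cn^{-0.15}E\varphi(W^z)+O(n^{-A}).$$

Gronwall's inequality gives $E\varphi(W)=(1+o(1))E\varphi(N)+O(n^{-A})$. To conclude, take $H'$ to be the $n^{-1/9}$-neighborhood of $H$, and note that $n^{-1/8}\|\zeta\|<n^{-1/9}$ w.o.p. ∎

We also need the following limit of Hüsler and Reiss (1989). Let $N_1,N_2$ be jointly normal with zero means, unit variances and correlation $\rho\ge0$. If $\alpha\to\infty$, $\alpha(\alpha'-\alpha)\to0$ and $\alpha^2(1-\rho)/2\to\mu^2\in[0,\infty]$, then

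$$\frac{P(|N_1|>\alpha,\ |N_2|>\alpha')}{2\bar\Phi(\alpha)}\to2\Phi(-\mu).\tag{5.7}$$

### Proof of Theorem 2

Let $i,j$ lie in different components, both contained in $D$. By Lemma 4, up to events of relatively negligible probability, the two selections are $\{|W_1|>s_j\}$ and $\{|W_2|>s_i\}$.

Call $Z$ *regular* if $\|M_Z-aI\|_F^2\le n^{1-c}$ and $|a_Z-a|+|v_Z-v|\le n^{-1/5}$ at the levels in use. For small $c$, Lemma 3 shows that this has probability $1-o(1)$. For regular $Z$, the correlation of $W_1$ and $W_2$ is

$$\rho=\sigma_i\sigma_j\exp[-\{\psi(s_i)+\psi(s_j)\}/2]+O(n^{-c}).\tag{5.8}$$

We claim that, uniformly over pairs and regular $Z$,

$$P(|W_1|>s_j,\ |W_2|>s_i\mid Z)=\frac np\{2\kappa\Phi(-\mu_{ij})+o(1)\}.\tag{5.9}$$

If $\kappa=0$, each marginal probability is $o(n/p)$ by Lemma 5. Otherwise, by Lemma 6 we may treat $W$ as normal, and it suffices to consider sequences of pairs along which $\mu_{ij}\to\mu\in[0,\infty]$.

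If $\mu<\infty$, then $\sigma_i,\sigma_j\to1$. By Lemma 5, $q(s_i)\sim q(s_j)\sim\kappa n/p$, which forces $L\{\alpha(s_i)-\alpha(s_j)\}\to0$. Lemma 5 and (5.8) also give $\alpha^2(1-\rho)/2\to\mu^2$, so (5.7) applies. If $\mu=\infty$, lower both standardized thresholds to their minimum. Then (5.7) bounds the probability by $o(n/p)$. This proves (5.9).

W.o.p. the conditional probability in (5.9) is at most $Cn/p$, so irregular $Z$ contribute $o(n/p)$. There are at most $pm$ pairs within components. Hence $E|\tilde{\mathcal E}_\wedge|$ equals the stated expression up to $o(np)$.

For the variance, take two pairs lying in four distinct components, and let $D$ be the union of these components. W.o.p., a pair can be a conservative edge only if the event in (5.9) or one of its two exceptional events from Lemma 4 occurs. Given $Z$, these events are independent for the two pairs. So the probability that both pairs are edges is at most the product of the two expressions (5.9), plus $o(n^2/p^2)$. The conservative graph has degree at most $n$, so it has at most $2mn^2p$ ordered pairs of edges that meet a common component. Thus $\operatorname{Var}|\tilde{\mathcal E}_\wedge|=o(n^2p^2)$.

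Finally, $|\tilde{\mathcal E}_\wedge|+|\tilde{\mathcal E}_\vee|=\sum_jd_j$, where $d_j=\|\tilde\theta_j\|_0$. Lemmas 4 and 5 give $Ed_j/n=(1-\ell/\sigma_j)_++o(1)$. Given $(Z,g_j)$, the vectors $F_B$ of different components are independent, so $Ed_j^2\le(1+o(1))p^2q(s_j)^2+3mn$. Therefore $d_j/n-(1-\ell/\sigma_j)_+\to0$ in mean square, uniformly in $j$. ∎

### Proof of Theorem 1

Suppose first that $\ell>0$. The edge counts follow from Theorem 2, and the exponent from Lemmas 4 and 5. The two levels are equal, and (5.8) gives $\alpha^2(1-\rho)/2\to\kappa$, including when $\kappa=0$. Lemma 6 and (5.7) then give the conditional probability, with irregular $Z$ contributing $o(q)$.

Now let $\ell=0$. Fix a small $\epsilon>0$, and compare the level $s'=\sqrt n\lambda_0$ with $s=\epsilon L$. Take $D=\{i,j\}$ and define $z,z'$ as in (5.3), with $y=x_j$. By the KKT conditions, $i$ is selected at these levels exactly when $|x_i^\intercal z'|>1$ and $|x_i^\intercal z|>1$, respectively. Given $(Z,x_j)$, the probabilities are

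$$Q'=2\bar\Phi(1/\|z'\|)\ \ge\ Q=2\bar\Phi(1/\|z\|).$$

By exchangeability $EQ'\le n/(p-1)$, while $Q=(1-\epsilon+o(1))n/p$ w.o.p. Thus $E(Q'-Q)\le2\epsilon n/p$, and $Q'\le(1+\sqrt\epsilon)Q$ outside an event of probability $O(\sqrt\epsilon)$.

Since $e^{x^2/2}\bar\Phi(x)$ is decreasing, the last inequality implies $\|z\|^{-2}-\|z'\|^{-2}\le2\sqrt\epsilon$. As $\|z\|\to0$, (5.3) gives $\|z'-z\|\le2\epsilon^{1/4}\|z\|^2$. It also shows that $z'=bz+z^\perp$, with $b\ge1$ and $z^\perp$ orthogonal to $z$.

Selection at $s$ but not at $s'$ therefore requires $1<|x_i^\intercal z|\le1+|x_i^\intercal z^\perp|$. The two inner products are conditionally independent, and the density of $|x_i^\intercal z|$ on $[1,\infty)$ is at most $CQ/\|z\|^2$. So this event has conditional probability at most $C\epsilon^{1/4}Q$.

Together with the bound on $E(Q'-Q)$, this shows that the decisions at the two levels differ with probability at most $C\epsilon^{1/4}n/p$. Apply the case $\ell=\epsilon$ and let $\epsilon\downarrow0$. ∎

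### Proof of Theorem 3

We may take $k=1$. Put $s=\sqrt n\lambda_0$, and rescale the regressions at vertex $j$ by

$$u_l^{(k)}=\frac{x_l^{(k)\intercal}x_j^{(k)}}{L\sqrt n},\qquad b^{(k)}_{t,l}=\frac{\sqrt n}L\hat\theta^{(k)}_{(t),lj},\qquad y_{t+1,l}=\Big(\beta_n\Big/\sum_k|b_{t,l}^{(k)}|\Big)^{1/2}.$$

In each subpopulation, step $t$ minimizes $\|Xb\|^2/(2n)-u^\intercal b+\sum_ly_{t,l}|b_l|$.

By Lemmas 1, 3 and 5, w.o.p. $s/(a_ZL)=1+o(1)$ and $\|f_s(x_j)/a_Z-x_j\|^2/n=O(L^{-2})$. Consequently, in Lemma 2,

$$|F_l/(a_ZL)-u_l|\le L^{-1/2}\quad\text{w.o.p.}\tag{5.10}$$

We also use an elementary bound. If exactly $d\ge1$ coordinates of $x\in\mathbb R^K$ exceed $y$ in absolute value, then

$$\sum_k(|x_k|-y)_+\le\sqrt d\,\|x\|-dy=\|x\|-y-(\sqrt d-1)\{(\sqrt d+1)y-\|x\|\}.\tag{5.11}$$

*Step 1: few variables are candidates at the first step.* Choose $r'\in(1,r_1)$ and $c_1>0$ with $p(n/p)^{r'^2}\le n^{1/2-3c_1}$ and $c_1<1/2$. Choose $\epsilon>0$ with $r'^2(r'-1)<(1-\epsilon)^2\beta$, and let

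$$\mathcal C=\{l\ne j:\max_k|u_l^{(k)}|>(1-\epsilon)y_{1,l}\}.$$

We show that $|\mathcal C|\le n^{1/2-c_1}$ w.o.p.

In one subpopulation, let $B$ be the component of $l$ and put $\nu^2=u_B^\intercal\Sigma_B^{-1}u_B$, so that $|u_l|\le\nu$. By Lemma 2 and (5.10), w.o.p. $b_{0,B}$ is within $o(1)$ of the minimizer $b$ of $b^\intercal\Sigma_Bb/2-u_B^\intercal b+\|b\|_1$. This minimizer satisfies $u_B=\Sigma_Bb+\zeta$ with $\zeta\in\partial\|b\|_1$.

Suppose that $b_l\ne0$, and put $x=\min(|b_l|,1)$. Then $\zeta^\intercal\Sigma_B^{-1}\zeta\ge\zeta_l^2=1$, and

$$b^\intercal\Sigma_Bb\ge2x\operatorname{sgn}(b_l)(\Sigma_Bb)_l-x^2\ge x^2-2\|b_{-l}\|_1.$$

Thus $\nu^2=b^\intercal\Sigma_Bb+2\|b\|_1+\zeta^\intercal\Sigma_B^{-1}\zeta\ge(1+x)^2$. In particular, $|b_l|\le(\nu-1)_+$ whenever $\nu<2$. Write $\nu_k$ for the value in subpopulation $k$. By (5.11) and the choice of $\epsilon$, w.o.p. $l\in\mathcal C$ implies $\sum_k\nu_k^2>r'^2$.

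Call $d$ vertices separated if they lie in distinct components in every graph. Given the columns $x_j^{(k)}$, their sums $L^2\sum_k\nu_k^2$ are independent, and w.o.p. each is dominated by $(1+o(1))\chi^2_{Km}$. So the expected number of separated $d$-tuples in $\mathcal C$ is at most $n^{(1/2-2c_1)d}$. If $|\mathcal C|>n^{1/2-c_1}$, there are at least $(|\mathcal C|/2)^d$ such tuples. Markov's inequality, with $d$ arbitrary and fixed, proves the claim.

*Step 2: the remaining variables have a negligible effect on $i$.* We have $\|u\|_\infty\prec1$ and, by Lemma 2, $\max_l1/y_{1,l}\prec1$. Comparing a first-step minimizer $b$ with zero gives

$$\frac{\|Xb\|^2}{2n}+\epsilon\sum_{l\notin\mathcal C}y_{1,l}|b_l|\le\|u\|_\infty\|b_{\mathcal C}\|_1.$$

Hence $\|b\|_1\prec|\mathcal C|^{1/2}\|b\|$. By (5.1), $\|b\|^2\le C\|Xb\|^2/n$, and so $\|b\|_1\prec n^{1/2-c_1}$.

Columns in different components satisfy $x_l^\intercal x_{l'}/n\prec n^{-1/2}$. The other components therefore contribute a term $\prec n^{-c_1}$ to each KKT condition, and $b$ vanishes on every component disjoint from $\mathcal C$. The union of the $K$ first-step supports thus has at most $Km|\mathcal C|$ elements. All later supports lie in this union, because the other weights are infinite. The same argument, with this union in place of $\mathcal C$, bounds $\|b\|_1$ at all steps on a single event.

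Since $i$ is isolated, its KKT conditions give, w.o.p. and simultaneously for all $t\ge1$,

$$|b_t^{(k)}|=(1+O(n^{-c}))\big(|u^{(k)}|-y_t+O(n^{-c})\big)_+,\tag{5.12}$$

where we drop the subscript $i$. By Lemma 2 with $D=\{i,j\}$, this also holds for $t=0$, with $y_0$ replaced by

$$y_0^{(k)}=|u^{(k)}|-\frac{|W_1^{(k)}|-s}{a_Z^{(k)}L}.$$

By (5.10), $y_0^{(k)}=1+o(1)$ w.o.p.

*Step 3: reduction to the scalar recursion.* Put $r=r_T$ and $u=(u^{(1)},\dots,u^{(K)})$. For a small fixed $\delta>0$, discard the event $\|u\|>r+\delta$, whose probability is at most $(n/p)^{r^2+c}$. On its complement $\sum_k|b_t^{(k)}|\le3K$. All thresholds therefore exceed $2y_*$, for a constant $y_*\in(0,1/3)$ that does not depend on $\delta$. Selection in subpopulation 1 requires $|u^{(1)}|\ge y_*$.

Suppose that two coordinates of $u$ are at least $y_*$ in absolute value. Then every coordinate is at most $\{(r+\delta)^2-y_*^2\}^{1/2}$ in absolute value. Since $r<1+\sqrt2$, (5.11) shows that for small $\delta$ there is $r''\in(1,r)$ such that

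$$\sum_k\big(|u^{(k)}|+o(1)-y\big)_+\le(r''-y)_+\qquad\text{for all }y\ge1.$$

Choose $\beta'<\beta$ with $r''<R_T(1,\beta')$. The orbit (3.1) with parameters $(r'',1,\beta')$ is nondecreasing and reaches $[r'',\infty]$ by step $T$, or at some finite step if $T=\infty$. By induction, the actual thresholds dominate this orbit. So $i$ is not selected.

If instead $|u^{(k)}|<y_*$ for all $k\ge2$, those subpopulations have zero coefficients at every step. By monotonicity, the thresholds in (5.12) then lie between two orbits of (3.1), started at $y_0^{(1)}$, in which $|u^{(1)}|$ and $\beta_n$ are changed by $O(n^{-c})$. Thus in all cases, apart from the discarded events, selection occurs when

$$|u^{(1)}|-R_T(y_0^{(1)},\beta_n)\tag{5.13}$$

exceeds $n^{-c}$, and does not occur when it is below $-n^{-c}$. The same holds in the other direction, with $W_2$ in place of $W_1$.

*Step 4: the joint tail.* In subpopulation 1, write

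$$W_1/a_Z=W_3+\eta/L,\qquad W_2/a_Z=W_3+\eta'/L.$$

We may restrict to $|\eta|,|\eta'|\le L^{3/2}$, which holds w.o.p. On this range (5.13) is a Lipschitz function of $W$. By Lemma 6 we may treat $W$ as normal given $Z$, at the cost of a further margin $O(n^{-c})$.

Under the normal law, $W_3$ is standard normal and independent of $(\eta,\eta')$. By Lemmas 3 and 5, w.o.p. the variances of $\eta$ and $\eta'$ equal $L^2(v_Z/a_Z^2-1)=2\kappa+o(1)$. Their covariance is $L^2\|M_Z-a_ZI\|_F^2/(na_Z^2)$, which tends to zero for regular $Z$.

By symmetry it suffices to consider $W_3>0$. Up to the margin, (5.13) is positive when $W_3>z_n(\eta)$, where

$$z_n(\eta)=L\,R_T\Big(\frac s{a(s)L}-\frac\eta{L^2},\ \beta_n\Big).$$

We have $z_n(0)\sim rL$, and $L\{z_n(0)-z_n(\eta)\}\to\eta\,\partial_yR_T(1,\beta)$ locally uniformly in $\eta$. Therefore $\bar\Phi(z_n(\eta))/\bar\Phi(z_n(0))\to e^{w_T\eta}$. On the restricted range this ratio is bounded by $e^{C(1+|\eta|)}$. The margins change it by a factor $1+o(1)$, and irregular $Z$ contribute $o\{\bar\Phi(z_n(0))\}$.

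Let $\eta,\eta'$ now be independent $\mathcal N(0,2\kappa)$ variables. Dominated convergence gives

$$P(\mathcal S^{(1)}_{T,ij})\sim2\bar\Phi(z_n(0))\,Ee^{w_T\eta},\qquad P(\mathcal S^{(1)}_{T,ij}\cap\mathcal S^{(1)}_{T,ji})\sim2\bar\Phi(z_n(0))\,Ee^{w_T\min(\eta,\eta')}.$$

Both expressions are $(n/p)^{r^2+o(1)}$, so the discarded events are negligible. By exponential tilting,

$$\frac{Ee^{w_T\min(\eta,\eta')}}{Ee^{w_T\eta}}=2P(\eta+2\kappa w_T<\eta')=2\Phi(-w_T\sqrt\kappa).$$

Symmetrizing the initial weights only increases the thresholds $y_{1,l}$, so the bounds in Steps 1–3 remain valid. In Step 4, both directions then have the criterion $W_3>z_n(\min(\eta,\eta'))$, up to the margin. The conditional probability therefore tends to one, and the exponent is unchanged. ∎
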